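\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Topology Switching for Security: Exact Detectability Conditions for Every Set of Misbehaving Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

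\begin{abstract}
This paper studies attacks on the control inputs and initial data of a noise-free second-order multi-agent system with undirected switching topologies. Mao, Akyol and Zhang stated that zero-dynamics attacks are detectable if and only if every component of the union difference graph contains a monitored agent. We show that this condition is insufficient for some weights. We replace it by an algebraic condition that is necessary and sufficient for all weights and for each set of misbehaving agents. If it fails, a single attack is stealthy under every switching signal. If it holds, then (i) almost every periodic schedule with enough switches per period detects all nontrivial attacks generated by linear constant-coefficient differential equations of a given order, even if the attacker knows the schedule; and (ii) Markov switching bounds the expected time for which an attack of any waveform disturbs the system unnoticed, provided that the attacker reacts to switches with a positive delay. For generic weights and a connected union graph, we turn the condition into a graph condition, which gives the exact number of misbehaving agents that can be tolerated. In a $(k+1)$-connected network with $m\le k+1$ monitored agents and suitably chosen weights, varying $k+1-m$ links suffices against $k$ misbehaving agents, and varying fewer never does.
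\end{abstract}

\begin{IEEEkeywords}
Multi-agent system, topology switching, zero-dynamics attack, adaptive attack, difference graph, attack detection.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{zero-dynamics} attack (ZDA) moves the state of a control system along a trajectory that the monitored outputs do not register. In a network with a fixed topology, the possibility of such an attack is governed by the size of the set $\K$ of misbehaving agents relative to the connectivity or the vertex separators of the graph~\cite{SH,PBB,PDB,WLS}. The least size of an undetectable attack is known as a security index~\cite{ST,MTJS}. When few agents are monitored, it is small.

A defender can do better by changing the dynamics. Teixeira et al.~\cite{TSSJ} introduced this idea and related the attacks that survive a change to the kernel of that change. Moving target defenses~\cite{WS,GWS} vary the dynamics randomly and hide the realization from the attacker. For second-order multi-agent systems, Mao, Akyol and Zhang~\cite{MAZ,MAZ2} proposed switching the topology. Their main result~\cite[Theorem~1]{MAZ} states that a ZDA with unknown starting time and unknown $\K$ is detectable if and only if each component of the union difference graph, which consists of the links whose weights vary, contains a monitored agent.

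Later work has considered stronger attackers. Mao et al.~\cite{MJZAH} studied an attacker who needs some time to infer each new topology. For Laplacians with distinct eigenvalues, they obtained conditions for detecting a ZDA that pauses and resumes, or that is combined with an attack on links. Bahrami and Jafarnejadsani gave conditions under which switching inside clusters reveals ZDA and covert attacks~\cite{BJ1}, and bounds on $|\K|$ in terms of time-averaged connectivity~\cite{BJ2}. Some of these papers also treat corrupted sensors, corrupted links or privacy, which we do not. Table~I summarizes the closest conditions.

Three gaps remain in the model of~\cite{MAZ}. First, the component condition is not sufficient: Section~VI gives two counterexamples. Second, the condition does not depend on $\K$. With $n$ agents and a set $\M$ of monitored agents it requires $n-|\M|$ varying links, and it does not say what fewer links achieve. Third, it concerns only an attack signal that is a single exponential. We make the following contributions.
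\begin{itemize}
\item For all weights and every $\K$, we give a necessary and sufficient condition for detectability (Theorem~\ref{thm:main}).
\item We show that the same condition governs two much larger classes of attacks: finite-order attacks by an attacker who knows the schedule, and arbitrary attacks by an attacker who observes a random schedule with a positive delay (Theorem~\ref{thm:main}).
\item For generic weights and a connected union graph, we characterize the detectable sets $\K$ by a graph condition (Theorem~\ref{thm:graph}). The criterion of~\cite{MAZ} is the case in which all agents may misbehave. A vertex-separator criterion is the case in which no link varies. We deduce the exact number of links that must vary in a $(k+1)$-connected network (Corollary~\ref{cor:links}).
\item If each topology is observable, we obtain short detection times. With two such topologies satisfying our condition and with continuously distributed dwell times, a delayed attack is almost surely detected by the first switch at which the state is disturbed (Theorem~\ref{thm:fast}).
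\end{itemize}

Sections II and III describe the model. Section IV proves the detectability conditions, and Section V treats the detection algorithm. Section VI contains examples, and Section VII concludes.

\begin{table}
\caption{Conditions for Detectability}
\centering
\begin{tabular}{p{1.15cm}|p{2.6cm}|p{3.7cm}}
\hline
Reference & Setting & Condition\\ \hline
\cite{PBB,WLS} & fixed topology & $|\K|$ small relative to connectivity or separators\\ \hline
\cite{MAZ} & switching; ZDA & all components monitored (insufficient for some weights)\\ \hline
\cite{MJZAH} & switching; two adaptive variants of ZDA & conditions on spectra and outputs\\ \hline
This paper & switching; finite-order or delayed attacks & exact for each $\K$: algebraic for all weights, graphical for generic weights\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
The agents form the set $\V=\{1,\dots,n\}$, and the topologies are indexed by $\mathfrak S=\{1,\dots,s\}$, $s\ge2$. Topology $r$ has weights $a^r_{ij}=a^r_{ji}\ge0$ and Laplacian $\cL_r$, so that $[\cL_rx]_i=\sum_ja^r_{ij}(x_i-x_j)$. The \emph{union graph} $\mathrm G=(\V,\mathbb E)$ consists of the links that have positive weight in some topology. The \emph{union difference graph} $\mathrm G_{\rm diff}$ has vertex set $\V$ and consists of the links that \emph{vary}, that is, whose weight is not the same in all topologies. For $\X\subseteq\V$, the set $\Gamma(\X)$ consists of $\X$ and its neighbors in $\mathrm G$.

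A \emph{switching signal} is a right-continuous map $\sigma:[0,\infty)\to\mathfrak S$ with finitely many jumps in bounded intervals. Its switching times are $t_1<t_2<\cdots$, and $t_0=0$. We write $D=d/dt$. ``Null'' and ``almost every'' refer to Lebesgue measure, and $\mathbf E$ denotes expectation.

\subsection{Attack Model}
An attack signal on $\K\subseteq\V$ is a locally integrable function $g:[0,\infty)\to\R^n$ with $\supp g(t)\subseteq\K$.

\begin{definition}
The signal $g$ has \emph{order $q\ge1$ from time $\rho$} if $\chi(D)g=0$ on $(\rho,\infty)$ for some real monic polynomial $\chi$ of degree $q$. It is unrestricted before $\rho$.
\end{definition}

The ZDA signal $\operatorname{Re}(g_0e^{\eta(t-\rho)})$, $\eta\in\mathbb C$, has order two. Every finite sum of products of polynomials, exponentials and sinusoids has finite order.

\begin{definition}
Let $\delta>0$. A \emph{$\delta$-delayed} attack assigns an attack signal to every switching signal, in such a way that $g(t)$ is a measurable function of $t$ and of the restriction of $\sigma$ to $[0,t-\delta]$. The initial data do not depend on $\sigma$.
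\end{definition}

Such an attack may pause, resume, and use nonlinear feedback from measurements that are at least $\delta$ old. Randomness independent of $\sigma$ is covered by conditioning on it. A positive inference time for the attacker is also assumed in~\cite{MJZAH}, although the switching times are public there.

\section{Problem Formulation}
\subsection{System in the Absence of Attacks}
The positions $\bar x(t)\in\R^n$ obey
\begin{equation}
\ddot{\bar x}=-\gamma\dot{\bar x}-\cL_{\sigma(t)}\bar x,\qquad \bar y=C\bar x, \label{eq:nom}
\end{equation}
where $\gamma\ge0$ and $C$ selects the coordinates in a nonempty set $\M$ of monitored agents. The protocol of~\cite{MAZ} has $\gamma=0$, and that of~\cite{MJZAH} has $\gamma=1$.

\subsection{System in the Presence of Attacks}
The attacker adds $g$ to the accelerations and may falsify the initial data given to the defender. Let $x$ be the difference between the true positions and those that the defender predicts from~\eqref{eq:nom}. Then
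\begin{equation}
\ddot x+\gamma\dot x+\cL_{\sigma(t)}x=g,\qquad y=Cx. \label{eq:dev}
\end{equation}
With $z=(x,\dot x)$, this reads $\dot z=A_{\sigma(t)}z+(0,g)$, $y=Hz$, where
\[
A_r=\begin{bmatrix}0&I\\-\cL_r&-\gamma I\end{bmatrix},\qquad H=\begin{bmatrix}C&0\end{bmatrix}.
\]
An \emph{attack on $\K$} consists of $z(0)$ and an attack signal on $\K$. We allow $g=0$, which is pure falsification of initial data. An attack of order $q$ from time $\rho$ is \emph{nontrivial} if $z\not\equiv0$ on $[\rho,\infty)$.

\begin{definition}
The \emph{detection time} is $T=\inf\{t\ge0:y(t)\neq0\}$. The \emph{exposure} $\Theta$ is the Lebesgue measure of $\{t\in[0,T):z(t)\ne0\}$.
\end{definition}

\begin{asm}
The attacker knows the model. The defender chooses $\sigma$ and observes $y$ exactly, but knows none of $\K$, $\rho$, $\chi$ and $\delta$.
\end{asm}

\subsection{Strategies on Switching Times}
Both of the following strategies start from $\sigma(0)=1$.
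\begin{itemize}
\item A \emph{cyclic schedule} with dwell times $\tau\in(0,\infty)^N$, where $s$ divides $N$, activates the topologies in the order $1,\dots,s,1,\dots$ and repeats the list $\tau$ periodically. A finite-order attack may be chosen with full knowledge of $\tau$.
\item Under \emph{Markov switching} with rate $\nu>0$, the dwell times are independent and exponential with mean $1/\nu$. Each new topology is drawn uniformly from the other $s-1$, independently of the dwell times.
\end{itemize}

The next two lemmas show that almost all dwell times are informative. The first adapts the dimension argument of Sontag~\cite{Sontag}. The second is a version of the observability criterion for switched systems~\cite{SGL} that is uniform in a parameter.

\begin{lem}\label{lem:dim}
Let $Y\subseteq\R^b$ be semialgebraic and let $J>b$. For $j=1,\dots,J$, let $h_j(u,\theta_1,\dots,\theta_j)$ be a real analytic vector function on $\R^b\times(\R^l)^j$. Suppose that $h_j(u,\theta_1,\dots,\theta_{j-1},\cdot)\not\equiv0$ for all $j$, all $u\in Y$ and all $\theta_1,\dots,\theta_{j-1}$. Then, for almost every $(\theta_1,\dots,\theta_J)$, no $u\in Y$ makes all the $h_j$ vanish.
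\end{lem}

\begin{lem}\label{lem:cyc}
Let $F_1(\chi),\dots,F_s(\chi)\in\R^{m\times m}$ be polynomial in $\chi\in\R^q$, $q\ge0$. Let $\cU(\chi)$ be their largest common invariant subspace in the kernel of a fixed matrix $\hat H$. Activate the modes in cyclic order, from any first mode, over $N\ge sm(m+q+1)$ consecutive intervals. For almost every list of interval lengths, the following holds for all $\chi$: every solution of $\dot\zeta=F_{\sigma(t)}(\chi)\zeta$ with $\hat H\zeta=0$ on all these intervals lies in $\cU(\chi)$.
\end{lem}
\begin{IEEEproof}
Both lemmas are proved in Appendix A.
\end{IEEEproof}

\section{Detectability of Attacks}
\subsection{Condition for Arbitrary Weights}
Let $\cN$ be the largest subspace of $\ker C$ that is invariant under all the $\cL_r$, and let
\[
\cW=\{\xi\in\mathbb C^n: C\xi=0,\ \cL_1\xi=\dots=\cL_s\xi\}.
\]
\begin{definition}
The set $\K$ is \emph{detectable} if
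\begin{itemize}
\item[(C1)] $\cN=\{0\}$, and
\item[(C2)] no $\lambda\in\mathbb C$ and $\xi\in\cW\setminus\{0\}$ satisfy $\supp\big((\lambda I+\cL_1)\xi\big)\subseteq\K$.
\end{itemize}
\end{definition}

Theorem~\ref{thm:main} justifies this name. We first note that
\begin{equation}
\begin{gathered}
\text{under (C1), the $A_r$ have no nonzero}\\
\text{common invariant subspace in $\ker H$.}
\end{gathered}\label{eq:obs}
\end{equation}
Indeed, $A_r^2+\gamma A_r=-\operatorname{diag}(\cL_r,\cL_r)$, so the position parts of the vectors in such a subspace lie in $\cN$ and vanish. The position part of $A_r(0,v)$ is $v$, so the velocity parts vanish too.

A switching signal is \emph{observing} on an interval if $g=0$ and $y=0$ there force $z=0$. The next two lemmas hold for arbitrary attack signals.

\begin{lem}\label{lem:count}
Assume (C2). On an interval with constant topology, let $z$ solve~\eqref{eq:dev} for an attack signal on $\K$. Then there are at most countably many $t$ with $x(t)\in\cW$ and $z(t)\ne0$.
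\end{lem}

\begin{lem}\label{lem:switch}
Let $\alpha<\beta<\beta'$. Fix $z(\alpha)$, the signal $g$ on $[\alpha,\beta']$, topologies $r,r'$, and an observing switching signal on $[\beta,\beta']$. For $\theta\in(\alpha,\beta)$, activate $r$ on $[\alpha,\theta)$ and $r'$ on $[\theta,\beta)$. Then at most countably many $\theta$ give both $(\cL_r-\cL_{r'})x(\theta)\ne0$ and $y=0$ on $[\beta,\beta']$.
\end{lem}
\begin{IEEEproof}
Both lemmas are proved in Appendix B.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Consider system~\eqref{eq:dev} with arbitrary weights, and let $\K\subseteq\V$.

i) If $\K$ is not detectable, there is an attack on $\K$, of order two from time $0$, with $T=\Theta=\infty$ under every switching signal.

ii) Let $q\ge1$, $m=(q+2)n$ and $N\ge sm(m+q+1)$. Almost every cyclic schedule with $N$ dwell times has the following property. Every nontrivial attack of order $q$ from any time $\rho$, on any detectable set, satisfies $T\le t_{k+N}$ whenever $t_k\ge\rho$.

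iii) If $\K$ is detectable, then under Markov switching every $\delta$-delayed attack on $\K$ satisfies
\begin{equation}
\mathbf E\,\Theta\le\frac{(s-1)(\ell+1)}{\nu p_0},\label{eq:exp}
\end{equation}
where $\ell=2ns(2n+1)$ and
\[
p_0=(s-1)^{-\ell}\Pr\{\mathrm{Poisson}(\nu\delta)>\ell\}>0.
\]
\end{thm}

\begin{IEEEproof}
\emph{Proof of i):} If (C1) fails, take $g=0$ and $z(0)=(\xi,0)$ with $0\ne\xi\in\cN$. Under every switching signal, $z$ remains nonzero and in $\cN\times\cN$.

If (C2) fails for $(\xi,\lambda)$, scale $\xi$ so that $\operatorname{Re}\xi\neq0$, and choose $\eta$ with $\eta^2+\gamma\eta=\lambda$. Since $\cL_r\xi$ does not depend on $r$, the functions
\[
x=\operatorname{Re}(e^{\eta t}\xi),\qquad g=\operatorname{Re}\big(e^{\eta t}(\lambda I+\cL_1)\xi\big)
\]
solve~\eqref{eq:dev} with $y\equiv0$ under every switching signal. The analytic function $x$ has only isolated zeros, so $\Theta=\infty$.

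\emph{Proof of ii):} After time $\rho$, the vector
\[
\zeta=(x,\dot x,g,Dg,\dots,D^{q-1}g)\in\R^m
\]
satisfies $\dot\zeta=F_{\sigma(t)}(\chi)\zeta$ and $y=\hat H\zeta$, where $F_r(\chi)$ is affine in the $q$ coefficients of $\chi$. Choose $\tau$ so that Lemma~\ref{lem:cyc} applies to each of its $N$ cyclic shifts. This excludes a null set that does not depend on the attack or on $\K$.

Suppose that $T>t_{k+N}$. Then $\zeta(t)\in\cU(\chi)$ on $(t_k,t_{k+1})$. By invariance, for all $r,r'$,
\[
(F_r-F_{r'})\zeta=\big(0,(\cL_{r'}-\cL_r)x,0,\dots,0\big)\in\cU(\chi).
\]
The subspace $\{z:(z,0)\in\cU(\chi)\}$ lies in $\ker H$ and is invariant under every $A_r$, so it is zero by~\eqref{eq:obs}. Hence $x(t)\in\cW$ on $(t_k,t_{k+1})$. Lemma~\ref{lem:count} and continuity give $z=0$ on this interval, and then $g=0$ there by~\eqref{eq:dev}. By uniqueness of solutions, $\zeta=0$ on all of $(\rho,\infty)$. The attack is therefore trivial.

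\emph{Proof of iii):} For $k\ge1$, let $E_k$ be the event that
\[
y=0\text{ on }[0,t_k]\quad\text{and}\quad(\cL_{\sigma(t_{k-1})}-\cL_{\sigma(t_k)})x(t_k)\ne0 .
\]
It is determined by the history of $\sigma$ up to and including $t_k$. We bound $\sum_k\Pr(E_k)$ from both sides.

Condition on the history up to $t_{k-1}$. Let $z^-$ be the trajectory that the attack produces if no further switch occurs; it agrees with $z$ on $[0,t_k]$. Put
\[
S_k=\{t>t_{k-1}: Hz^-=0\text{ on }[0,t],\ z^-(t)\ne0\}.
\]
The conditional expected exposure during $(t_{k-1},t_k)$ is at most
\[
\int_{S_k}e^{-\nu(t-t_{k-1})}dt=\frac1\nu\Pr\{t_k\in S_k\}.
\]
By Lemma~\ref{lem:count}, $x^-(t)\notin\cW$ for all but countably many $t\in S_k$. Since $Cx^-(t)=0$, a switch at such a time makes $E_k$ occur for at least one of the $s-1$ possible new topologies. Taking expectations and summing over $k$ gives
\begin{equation}
\mathbf E\,\Theta\le\frac{s-1}{\nu}\sum_{k\ge1}\Pr(E_k).\label{eq:low}
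\end{equation}

Let $G_k$ be the event that $\sigma(t_k),\dots,\sigma(t_{k+\ell})$ follow the cyclic order and that $t_{k+\ell+1}<t_k+\delta$. It has probability $p_0$ and is independent of $E_k$. Put
\[
\beta=t_{k+1},\quad\beta'=t_{k+\ell+1},\quad\alpha=\max\{t_{k-1},\beta'-\delta\}.
\]
By~\eqref{eq:obs} and Lemma~\ref{lem:cyc} with $q=0$ and $m=2n$, almost surely on $G_k$ the signal $\sigma$ is observing on $[\beta,\beta']$.

Now condition on the sequence of topologies and on all switching times except $t_k$. Then $t_k$ is uniform on $(t_{k-1},t_{k+1})$, and $G_k$ requires $t_k\in(\alpha,\beta)$. As $t_k$ ranges over this interval, the restriction of $\sigma$ to $[0,\alpha]$ does not change. Since $\beta'-\delta\le\alpha$, neither $z(\alpha)$ nor the restriction of $g$ to $[0,\beta']$ changes. By Lemma~\ref{lem:switch}, almost surely on $E_k\cap G_k$ we have $y\not\equiv0$ on $[\beta,\beta']$. This excludes $E_j$ for all $j\ge k+\ell+1$.

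Thus almost surely at most $\ell+1$ of the events $E_k\cap G_k$ occur, and $p_0\sum_k\Pr(E_k)\le\ell+1$. Together with~\eqref{eq:low}, this proves~\eqref{eq:exp}.
\end{IEEEproof}

\begin{rem}
For $\K=\V$, the case considered in~\cite{MAZ}, detectability means $\cN=\{0\}$ and $\cW=\{0\}$. If this fails, the stealthy attack can be taken with $g\ne0$. Choose a real $\xi\ne0$ in $\cN$ or in $\cW$, and set $z(0)=(\xi,\xi)$ and $g=e^t((1+\gamma)I+\cL_1)\xi$.
\end{rem}

\begin{rem}
Neither the randomness nor the delay can be removed from iii). Suppose that $i\notin\M$ and $\Gamma(\{i\})\subseteq\K$. An attacker who knows $\sigma(t)$ at time $t$ can pick any smooth $x$ supported on agent $i$ and define $g$ by~\eqref{eq:dev}. This is an attack on $\K$ with $y\equiv0$.
\end{rem}

\subsection{Condition on the Difference Graph}
In this subsection $\mathrm G$ is connected. Let $\B_1,\dots,\B_d$ be the components of $\mathrm G_{\rm diff}$ that contain no monitored agent, and call them the \emph{free blocks}. The remaining agents form one more block $\B_0\ne\emptyset$. The condition of~\cite{MAZ} is $d=0$.

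An \emph{admissible partition} $\cP$ divides $\V$ into at least two cells, each a union of blocks. Its boundary $\partial\cP$ is the set of agents with a neighbor in another cell. Since $\mathrm G$ is connected, every cell meets $\partial\cP$. An \emph{admissible set} $\X$ is a nonempty union of free blocks, and $c(\X)$ is their number.

\begin{definition}
A \emph{matching of $\X$} is a bijection $\mu$ from $\Gamma(\X)\setminus\K$ to the blocks in $\X$ such that $i\in\Gamma(\mu(i))$ for all $i$. The pair $(i,\mu(i))$ is \emph{inner} if $i\in\mu(i)$. An \emph{obstruction} for $\K$ is either
\begin{itemize}
\item[(O1)] an admissible partition with $|\partial\cP\setminus\K|\le|\cP|-2$, or
\item[(O2)] a matching of an admissible set with at least one inner pair.
\end{itemize}
\end{definition}

Let $\cW_0$ be the space of complex vectors that vanish on $\B_0$ and are constant on each free block. Let $\cL(w)$ be the Laplacian of $\mathrm G$ with weights $w$. These notions make sense for any partition of $\V$ into blocks $\B_0,\dots,\B_d$. The main combinatorial step is the following lemma.

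\begin{lem}\label{lem:graph}
Fix a connected graph $\mathrm G$ and any partition into nonempty blocks $\B_0,\dots,\B_d$. For almost every $w\in(0,\infty)^{\mathbb E}$ and every $\K$, the relation
\begin{equation}
\supp\big((\lambda I+\cL(w))\xi\big)\subseteq\K,\quad 0\ne\xi\in\cW_0,\ \lambda\in\mathbb C\label{eq:sol}
\end{equation}
has a solution if and only if there is an obstruction for $\K$.
\end{lem}
\begin{IEEEproof}
The proof occupies Appendix C.
\end{IEEEproof}

A \emph{pattern} specifies, for each link, which of $a^1_{ij},\dots,a^s_{ij}$ vanish and which are equal. It determines $\mathrm G$ and $\mathrm G_{\rm diff}$. The distinct nonzero values on each link are its free parameters. A statement holds for \emph{generic weights} if it holds outside a null set of these parameters.

\begin{thm}\label{thm:graph}
Fix a pattern whose union graph is connected. For generic weights, a set $\K$ is detectable if and only if there is no obstruction for $\K$. Moreover, for generic weights, $(C,\cL_r)$ is observable for every connected topology $r$.
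\end{thm}

\begin{IEEEproof}
For all weights, $\cW_0\subseteq\cW$. We first show that generically equality holds. The matrix $\cL_r-\cL_{r'}$ is the Laplacian, with signed weights $a^r_{ij}-a^{r'}_{ij}$, of the graph of links on which $r$ and $r'$ differ. These weights are independent linear forms in the parameters. By the matrix-tree theorem, on each component of this graph a principal minor of corank one equals the sum, over spanning trees, of the products of their weights. This is a nonzero polynomial. Hence generically $\ker(\cL_r-\cL_{r'})$ consists of the vectors that are constant on these components. Intersecting over $r,r'$ and with $\ker C$ gives $\cW=\cW_0$.

Put $w_{ij}=\frac1s\sum_ra^r_{ij}$. The map from the parameters to $w$ is the restriction of a linear surjection, so preimages of null sets are null. On $\cW$ we have $\cL_1\xi=\cL(w)\xi$. By Lemma~\ref{lem:graph}, generically (C2) holds exactly when there is no obstruction.

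Finally, apply Lemma~\ref{lem:graph} with $\K=\emptyset$, $\B_0=\M$ and singleton free blocks. There is no obstruction, since $|\partial\cP|\ge|\cP|$ and $|\Gamma(\X)|>|\X|$. So generically $\cL(w)$ has no eigenvector in $\ker C$. As $\cN$ is invariant under $\cL(w)$, (C1) follows. The same argument on the graph of a connected topology $r$ shows that $\cL_r$ generically has no eigenvector in $\ker C$, which is observability.
\end{IEEEproof}

\begin{cor}\label{cor:index}
Let $\mathrm G$ be connected, and define
\begin{equation}
\begin{aligned}
\kappa=\min\Big\{&\min_{\X}\big(|\Gamma(\X)|-c(\X)\big),\\
&\min_{\cP}\big(|\partial\cP|-|\cP|+2\big)\Big\}
\end{aligned}\label{eq:kappa}
\end{equation}
over admissible sets and partitions, with $\kappa=\infty$ if $d=0$. For generic weights, every set of fewer than $\kappa$ agents is detectable. If $d\ge1$, then for all weights some set of $\kappa$ agents is not detectable. If all free blocks are singletons, then
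\begin{equation}
\kappa=\min_\X|\Gamma(\X)\setminus\X|.\label{eq:sep}
\end{equation}
\end{cor}

\begin{IEEEproof}
(O1) requires $|\K|\ge|\partial\cP|-|\cP|+2$, and it holds for any subset of $\partial\cP$ of that size. (O2) requires $|\K|\ge|\Gamma(\X)|-c(\X)$. Equality is attained by removing from $\Gamma(\X)$ one agent of each block in $\X$, which gives a matching whose pairs are all inner. As noted in Appendix C, these two kinds of obstruction yield a solution of~\eqref{eq:sol} for every $w$. Since $\cW_0\subseteq\cW$, (C2) then fails. With Theorem~\ref{thm:graph}, this proves the first two claims.

For singleton free blocks, $c(\X)=|\X|$. Given $\cP$, let $\X$ be the complement of the cell containing $\B_0$. That cell contributes $|\Gamma(\X)\setminus\X|$ agents to $\partial\cP$, and every other cell contributes at least one. Thus $|\partial\cP|-|\cP|+2>|\Gamma(\X)\setminus\X|$, which gives~\eqref{eq:sep}.
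\end{IEEEproof}

\begin{rem}
The condition $d=0$ of~\cite{MAZ} is thus necessary for $\V$ to be detectable, and it is sufficient for generic weights. When no link varies, \eqref{eq:sep} is a vertex-separator criterion of the kind known for structured systems~\cite{WLS}.
\end{rem}

\begin{cor}\label{cor:links}
Let $\mathrm G$ be $(k+1)$-connected and let $|\M|\le k+1$. Among all families of topologies with union graph $\mathrm G$ for which every set of $k$ agents is detectable, the least number of varying links is $k+1-|\M|$. It is attained by two connected topologies with generic weights.
\end{cor}

\begin{IEEEproof}
Note that $n\ge k+2$. If $f$ links vary, then $d\ge n-f-|\M|$. If $f+|\M|\le k$, then $d\geq1$, and the union of all free blocks shows that $\kappa\le n-d\le k$. Supersets of an undetectable set are undetectable, so the lower bound follows.

Conversely, grow $\M$ to a set $\B_0$ of $k+1$ agents by attaching one new neighbor at a time. Let two topologies be positive on all links of $\mathrm G$ and differ exactly on the $k+1-|\M|$ links used. All free blocks are singletons. For admissible $\X$, the set $\Gamma(\X)\setminus\X$ either contains $\B_0$ or separates $\X$ from an agent of $\B_0$. In both cases it has at least $k+1$ elements, so $\kappa>k$ by~\eqref{eq:sep}.
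\end{IEEEproof}

In such a network, one varying link therefore replaces one monitored agent, whatever the value of $n$.

\section{Attack Detection Algorithm}
\subsection{Observer under Switching Topology}
The defender runs a copy of~\eqref{eq:nom} from the reported initial data and compares its output with the measurements. It may add linear feedback of this residual and its derivative to the accelerations, as in the Luenberger observer of~\cite{MAZ}. The feedback does not change $T$: as long as the residual of either copy vanishes, that copy solves the equations of both, so the two coincide.

If all topologies are connected and $\gamma^2>\max_r\lambda_{\max}(\cL_r)$, then no switching signal destroys consensus in~\eqref{eq:nom}. Indeed, with $\bar v=\dot{\bar x}$, the function $\frac12|\gamma\bar x+\bar v|^2+\frac12|\bar v|^2$ has derivative
\[
-\gamma\bar x^\top\cL_r\bar x-2\bar v^\top\cL_r\bar x-\gamma|\bar v|^2 .
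\]
Diagonalizing $\cL_r$ shows that this form is negative definite on the invariant subspace where $\bar x$ and $\bar v$ have zero mean. We make no stability claim for smaller $\gamma$. The detection results hold for all $\gamma\ge0$.

\subsection{Detection with Observable Topologies}
The constants in Theorem~\ref{thm:main} are large because single topologies may be unobservable. By Theorem~\ref{thm:graph}, this does not happen for connected topologies with generic weights.

\begin{thm}\label{thm:fast}
Suppose that every pair $(C,\cL_r)$ is observable, and consider attacks on a detectable set.

i) Under any switching signal, a nontrivial attack of order two from time $\rho$ satisfies $T\le t$ if every topology is active at some time in $[\rho,t]$.

ii) Theorem~\ref{thm:main}~ii) holds for $N\ge(2q+1)s$.

iii) Under Markov switching, every $\delta$-delayed attack satisfies $\mathbf E\,\Theta\le(s-1)/\nu$, for every $\delta>0$.

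iv) Let $s=2$, and let the dwell times be independent with a common density. For every $\delta$-delayed attack, almost surely $T\le t_k$ for every $k\ge1$ with $z(t_k)\ne0$.
\end{thm}

\begin{IEEEproof}
The argument for~\eqref{eq:obs}, applied to one topology, shows that a constant switching signal is observing on every interval of positive length.

\emph{Proof of i) and ii):} Suppose that $T$ exceeds the asserted bound. Extend $g$ analytically from $(\rho,\infty)$ to $\R$. On an interval of $(\rho,T)$ with topology $r$, the function $x$ extends to an analytic $x_r$ on $\R$ with
\begin{equation}
(D^2+\gamma D+\cL_r)x_r=g,\qquad Cx_r=0.\label{eq:xr}
\end{equation}
The difference of two solutions of~\eqref{eq:xr} is an unforced solution with zero output. Hence $x_r$ depends only on $r$. For the same reason, $\chi(D)x_r=0$.

At each switch from $r$ to $r'$ in $(\rho,T)$, the function $f=x_r-x_{r'}$ satisfies $f=\dot f=0$. If $q=2$, this forces $f\equiv0$, so in case i) all the $x_r$ coincide.

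For ii), apply Lemma~\ref{lem:dim} with $b=2q$, $l=1$ and $J=2q+1$. Let $u$ list the coefficients of $\chi$ and the nonzero initial data of a scalar solution $\phi$ of $\chi(D)\phi=0$, and let $h_j=\phi(\theta_j)$. For almost every choice of $2q+1$ points, no such $\phi$ vanishes at all of them. Among $t_{k+1},\dots,t_{k+N}$, each transition of the cyclic order occurs at least $2q+1$ times. These times, measured from $t_k$, are independent linear forms in $\tau$. There are finitely many transitions and residues of $k$ modulo $N$. Hence, outside a fixed null set of $\tau$, all the $x_r$ again coincide.

In both cases, \eqref{eq:xr} shows that the common function takes its values in $\cW$. By Lemma~\ref{lem:count} it vanishes, and so does $g$. The attack is therefore trivial.

\emph{Proof of iii) and iv):} We use $E_k$ and $S_k$ from the proof of Theorem~\ref{thm:main}. If $E_k$ occurs and $T>t_k$, there are rationals $\alpha,\beta,\beta'$ with
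\[
t_{k-1}<\alpha<t_k<\beta<\beta'<\min\{t_{k+1},T,\alpha+\delta\}.
\]
Fix these rationals, the history up to $t_{k-1}$, and $\sigma(t_k)$. On the displayed event, they determine $z(\alpha)$ and the signal $g$ on $[0,\beta']$. Lemma~\ref{lem:switch} then confines $t_k$ to a countable set, which has probability zero. Thus $E_k$ almost surely implies $T=t_k$.

At most one $E_k$ can therefore occur, and~\eqref{eq:low} gives iii). If $s=2$, $T>t_k$ and $z(t_k)\ne0$, then $t_k\in S_k$, and by Lemma~\ref{lem:count} the event $E_k$ occurs almost surely. This proves iv).
\end{IEEEproof}

For $s=2$, the bound in iii) is attained whenever topology~1 alone admits a stealthy ZDA on $\K$, since that attack has exposure at least $t_1$. The linear growth in $q$ in ii) is unavoidable when $|\K|>s|\M|$.

\begin{prop}
If $(|\K|-s|\M|)q>2n(N-1)$, then for any switching signal with at least $N$ switches some nontrivial attack on $\K$, of order $q$ from time $0$, has $T\ge t_N$.
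\end{prop}
\begin{IEEEproof}
Consider the $\R^n$-valued functions $e^tP(t)$ with $P$ a polynomial of degree less than $q$. On this space, $D^2+\gamma D+\cL_r$ is block triangular with positive definite diagonal blocks $(1+\gamma)I+\cL_r$, hence invertible. For $g$ in this space and supported on $\K$, let $x_r$ be its preimage. Require $Cx_r=0$ for all $r$, and require the two functions meeting at each of $t_1,\dots,t_{N-1}$ to have equal values and derivatives. These are at most $s|\M|q+2n(N-1)$ homogeneous linear equations in $|\K|q$ unknowns. For a nonzero solution, $x=x_{\sigma(t)}$ solves~\eqref{eq:dev} with $y=0$ on $[0,t_N)$.
\end{IEEEproof}

Algorithm~1 combines these results. By Corollary~\ref{cor:index} and Theorems~\ref{thm:graph} and~\ref{thm:fast}, almost every draw of the weights gives the following guarantees against at most $k$ misbehaving agents. A nontrivial ZDA is detected by the first switch after it starts. A delayed attack is almost surely detected by the first switch at which $z\ne0$. The dwell times may be confined to an arbitrarily small interval around any prescribed value.

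\begin{algorithm}
\caption{Detection with Two Topologies}
\KwIn{A bound $k$ on $|\K|$; a pattern of two connected topologies with $\kappa>k$; a density for the dwell times.}
Draw the parameters of the pattern from a density\;
Start the system and the observer in topology 1, and raise an alarm whenever the residual is nonzero\;
Draw a dwell time, and keep it secret until it elapses\;
Move the system and the observer to the other topology, and return to Line 3\;
\end{algorithm}

\section{Examples}
In all examples, $\gamma=0$, $s=2$ and $\M=\{1\}$.

\subsection{Undetectable Attacks with a Connected Difference Graph}
Consider a triangle with weights $(a_{12},a_{13},a_{23})$ equal to $(1,2,2)$ in topology~1 and $(3,4,1)$ in topology~2. Every link varies, so the condition of~\cite{MAZ} holds. However, $\xi=(0,1,-1)^\top$ satisfies
\[
\cL_1\xi=\cL_2\xi=(1,5,-6)^\top .
\]
The ZDA $g=e^t(1,6,-7)^\top$, with $z(0)=(\xi,\xi)$, gives the unbounded deviation $x=e^t\xi$ and $y\equiv0$ under every switching signal. The proof in~\cite{MAZ} identifies the kernel of $\cL_1-\cL_2$ with that of an ordinary Laplacian, which can fail when the weight differences have both signs.

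Differences of one sign do not restore sufficiency. Take the star with center~1 and leaves 2 and~3, with unit weights and with $\cL_2=2\cL_1$. Here $\cW=\{0\}$, but the same $\xi$ is an eigenvector of both Laplacians, so (C1) fails. Under the ZDA $g=2e^t\xi$, $z(0)=(\xi,\xi)$, the deviation remains a multiple of $\xi$, and $y\equiv0$.

\subsection{Detectable Attacks with a Disconnected Difference Graph}
On a cycle with no varying link, \eqref{eq:sep} gives $\kappa=1$. Varying one link at agent~1 gives $\kappa=2$, so for generic weights every single misbehaving agent is detectable. The condition of~\cite{MAZ} would require $n-1$ varying links.

The second term of~\eqref{eq:kappa} is needed. Take three groups of $b\ge2$ agents, each connected internally by varying links. Choose one agent in each group, and join these three by a triangle of constant links. The admissible sets give the values $b+1$ and $2b-1$, and the partitions into two cells give $3$. The partition into the three groups gives $3-3+2=2$. Hence $\kappa=2$.

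\section{Conclusion}
We have characterized the sets of misbehaving agents whose input attacks can be revealed by topology switching in the noise-free model of~\cite{MAZ}.
\begin{itemize}
\item For all weights, (C1) and (C2) decide detectability. This holds for finite-order attacks under a public schedule and for delayed attacks under a random one.
\item For generic weights and a connected union graph, (O1) and (O2) are the only obstructions, and every set of fewer than $\kappa$ agents is detectable.
\end{itemize}
Detection here means a nonzero residual. Lower bounds on its size, which are needed in the presence of noise, and the extension to attacks on the links themselves are left open.

\appendices
\section{Proofs of Lemmas~\ref{lem:dim} and~\ref{lem:cyc}}
\emph{Lemma~\ref{lem:dim}:} We use the dimension theory of globally subanalytic sets~\cite{vdDM}, \cite[Ch.~4]{vdD}. This class contains all bounded sets defined by finitely many equations and inequalities between real analytic functions on the ambient space, and it is closed under projection. Projection does not increase dimension. If all fibers of a projection have dimension at most $e$, the dimension of the set exceeds that of its image by at most $e$. A set in the class has dimension less than the ambient one exactly when its interior is empty, and it is then null.

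Let $Z$ be the set of $(u,\theta_1,\dots,\theta_J)$ in a fixed ball with $u\in Y$ and all $h_j=0$. Project out $\theta_J,\dots,\theta_1$ in turn. When $\theta_j$ is removed, each fiber lies in the zero set of a nonzero analytic function of $\theta_j$, so it has dimension at most $l-1$. Hence
\[
\dim Z\le b+J(l-1)<Jl .
\]
The projection of $Z$ to $(\theta_1,\dots,\theta_J)$ is therefore null. A countable union over balls completes the proof.

\emph{Lemma~\ref{lem:cyc}:} The space $\cU(\chi)$ is the common kernel of the matrices $\hat HF_{r_j}\cdots F_{r_1}$ with $0\le j\le m$, because the decreasing chain of such kernels stabilizes within $m$ steps. Hence $Y=\{(\chi,\zeta):\zeta\notin\cU(\chi)\}$ is semialgebraic in $\R^{q+m}$.

Divide the first $sm(m+q+1)$ intervals into $J=m+q+1$ groups of $l=sm$ intervals. Let $\theta_j$ list the lengths in group $j$. Let $h_j$ be the output at the end of group $j$, starting from the state $\zeta$. It is given by a product of matrix exponentials, so it is analytic for all real lengths.

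Every $e^{F_rt}$ maps $\cU(\chi)$ bijectively onto itself. So if $(\chi,\zeta)\in Y$, the state $\zeta'$ at the start of group $j$ lies outside $\cU(\chi)$, and $\hat HF_{r_i}\cdots F_{r_1}\zeta'\ne0$ for some word of length $i\le m$. The group consists of $m$ rounds through all modes. For $e=1,\dots,i$, differentiate $h_j$ once with respect to the length of mode $r_e$ in round $e$. At $\theta_j=0$ the result is this nonzero vector. Thus Lemma~\ref{lem:dim} applies and gives the claim.

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:switch}}
\emph{Lemma~\ref{lem:count}:} We apply the standard recursion for controlled invariant subspaces~\cite{TSH} to sets of times. Let $\mathcal B=\{(0,u)\in\mathbb C^{2n}:\supp u\subseteq\K\}$, let $r$ be the active topology, and set
\[
\cV_0=\cW\times\mathbb C^n,\qquad \cV_{j+1}=\{v\in\cV_j:A_rv\in\cV_j+\mathcal B\}.
\]
After finitely many steps the chain reaches a subspace $\cV$ with $A_r\cV\subseteq\cV+\mathcal B$. There is thus a linear map $\Phi:\cV\to\mathcal B$ such that $A_r+\Phi$ maps $\cV$ into itself. If $\cV\ne\{0\}$, this map has an eigenvector, with some eigenvalue $\eta$. The eigenvector has the form $(\xi,\eta\xi)$ with $0\ne\xi\in\cW$, and $((\eta^2+\gamma\eta)I+\cL_r)\xi$ is supported on $\K$. This contradicts (C2), so $\cV=\{0\}$.

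Let $Z_j=\{t:z(t)\in\cV_j\}$, and let $\Pi$ be a linear map with kernel $\cV_j+\mathcal B$. Since $\Pi(0,g)=0$, the function $\Pi z$ is continuously differentiable, with derivative $\Pi A_rz$. It vanishes on $Z_j$, so its derivative vanishes at every non-isolated point of $Z_j$. Such points belong to $Z_{j+1}$. A subset of $\R$ has at most countably many isolated points, so $Z_j\setminus Z_{j+1}$ is countable. Hence $z(t)\in\cV=\{0\}$ for all but countably many $t\in Z_0$.

\emph{Lemma~\ref{lem:switch}:} Since $g$ is fixed and the switching signal is observing on $[\beta,\beta']$, at most one value $z^*$ of $z(\beta)$ gives $y=0$ there. If there is none, we are done. Otherwise, on $[\alpha,\beta]$, let $z^-$ be the solution under topology $r$ with the given value at $\alpha$. Let $z^+$ be the solution under topology $r'$ with $z^+(\beta)=z^*$. Both use the signal $g$, and neither depends on $\theta$.

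The difference $f=z^+-z^-$ is continuously differentiable, because $g$ cancels in $\dot f=A_{r'}z^+-A_rz^-$. Any $\theta$ with the two stated properties satisfies
\[
f(\theta)=0,\qquad\dot f(\theta)=\big(0,(\cL_r-\cL_{r'})x(\theta)\big)\ne0 .
\]
It is an isolated zero of $f$, and there are at most countably many of these.

\section{Proof of Lemma~\ref{lem:graph}}
There are finitely many sets $\K$, so we fix one. For an admissible set $\X$, let $Q_\X(\lambda)$ be the matrix with rows $i\in\Gamma(\X)\setminus\K$, columns indexed by the blocks $\B\subseteq\X$, and entries
\[
[Q_\X(\lambda)]_{i,\B}=\begin{cases}\lambda+\sum_{j\notin\B}w_{ij},&i\in\B,\\[2pt]-\sum_{j\in\B}w_{ij},&i\notin\B,\end{cases}
\]
where $w_{ij}=0$ for non-links. Its nonzero kernel vectors list the block values of the solutions of~\eqref{eq:sol} supported in $\X$. When it is square, only matchings of $\X$ contribute to its determinant, and $\lambda$ enters only through inner pairs.

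\textbf{(Sufficient Condition)} Suppose that (O1) holds. The vectors that are constant on the cells of $\cP$ and vanish on $\B_0$ form a subspace of $\cW_0$ of dimension $|\cP|-1$. For these vectors, $\cL(w)\xi$ is supported on $\partial\cP$. Requiring it to vanish on $\partial\cP\setminus\K$ imposes at most $|\cP|-2$ linear equations. So there is a solution with $\lambda=0$, for every $w$.

Suppose that (O2) holds. Let $e\ge1$ be the largest number of inner pairs in a matching of $\X$. We claim that the coefficient of $\lambda^e$ in $\det Q_\X(\lambda)$ is a nonzero polynomial in $w$. The determinant then has a root for almost every $w$. If all pairs are inner, the coefficient is $\pm1$, and there is a root for every $w$.

A term of this coefficient is specified by a matching $\mu$ with $e$ inner pairs and, for each remaining row $i$, an arc $i\to j$ along a link with $j\in\mu(i)$. Its value is $\pm\prod w_{ij}$, the product being over the arcs. The arcs determine $\mu$, because rows that are not tails are matched to their own blocks.

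Contract each block in $\X$ to one node. The arcs of a term then contain no directed cycle. Otherwise, we could match the tail of each arc on the cycle to its own block and obtain more than $e$ inner pairs. In particular, no link is used twice.

Each block $\B\subseteq\X$ has $1-\operatorname{in}(\B)$ inner pairs, and every other agent of $\B\setminus\K$ is the tail of one arc. Therefore
\[
\operatorname{out}(\B)-\operatorname{in}(\B)=|\B\setminus\K|-1 .
\]
Each row outside $\X$ has one outgoing arc and no incoming arc. So the net outflow at every node is the same for all terms.

Two terms with the same monomial orient the same links with the same net outflows. The arcs of the first that are reversed in the second thus have equal in-degree and out-degree at every node. If there were any, they would contain a directed cycle. Hence distinct terms have distinct monomials, and the claim follows.

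\textbf{(Necessary Condition)} We discard finitely many null sets of weights in the course of the argument. First, discard those $w$ for which two vertex-disjoint connected subgraphs of $\mathrm G$, each with at least one link, have a common nonzero Laplacian eigenvalue. For each pair of subgraphs, these $w$ annihilate the resultant of the two characteristic polynomials with their zero roots removed. That resultant is a nonzero polynomial, as is seen by rescaling the weights of one subgraph.

Let $(\xi,\lambda)$ solve~\eqref{eq:sol}. The level sets of $\xi$ form an admissible partition $\cP$, with $p\ge2$ cells. Scale $\xi$ to equal $1$ on a cell that does not contain $\B_0$, chosen in advance for each $\cP$. The vectors in $\cW_0$ with level partition $\cP$ and this normalization form a constructible set of complex dimension $p-2$.

Let $\mathrm H$ be the graph on $\partial\cP$ formed by the links between different cells. Put $\mathbb U=\partial\cP\setminus\K$, and let $h$ be the number of components of $\mathrm H$ that avoid $\K$. The linear map
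\[
w\mapsto\big([\cL(w)\xi]_i\big)_{i\in\mathbb U}
\]
is given by the rows $\mathbb U$ of an oriented incidence matrix of $\mathrm H$, with columns multiplied by the nonzero numbers $\xi_i-\xi_j$. The linear relations among the rows of an incidence matrix are spanned by the sums over components. So this map has rank $|\mathbb U|-h$.

Let $Y$ be a constructible set of pairs $(\xi,\lambda)$ with $\xi$ normalized as above. For each pair, the complex weights that make it a solution lie in an affine space of dimension $|\mathbb E|-|\mathbb U|+h$. If $\dim Y<|\mathbb U|-h$, the triples $(\xi,\lambda,w)$ form a constructible set of dimension less than $|\mathbb E|$. Their weights then lie in a proper algebraic subset, whose real points we discard. We use finitely many sets $Y$, each depending only on $\cP$ and $\K$. For any of them that contains our solution, we may therefore assume
\begin{equation}
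|\mathbb U|-h\le\dim Y.\label{eq:dimY}
\end{equation}

Suppose that a component $\mathrm H'$ of $\mathrm H$ avoids $\K$. Links inside a cell contribute nothing to $\cL(w)\xi$. Hence the restriction of $\xi$ to $\mathrm H'$ is an eigenvector of the Laplacian of $\mathrm H'$, with eigenvalue $-\lambda$. It is not constant and the weights are positive, so
\begin{equation}
\lambda\ne0\quad\text{and}\quad\sum_{i\in\mathrm H'}\xi_i=0.\label{eq:sum}
\end{equation}
By our first exclusion of weights, $h\le1$.

\emph{Case One ($\lambda=0$):} By~\eqref{eq:sum}, $h=0$. Let $Y$ consist of the normalized pairs with $\lambda=0$. Then~\eqref{eq:dimY} gives $|\mathbb U|\le p-2$, which is (O1).

\emph{Case Two ($\lambda\ne0$):} If $h=0$, let $Y$ consist of all normalized pairs, so that $\dim Y=p-1$. If $h=1$, impose also the equation in~\eqref{eq:sum}. It is a nontrivial homogeneous linear equation in the $p-1$ nonzero cell values, because $\mathrm H'$ meets at least two cells. It cannot hold identically on the normalizing affine hyperplane, so $\dim Y\le p-2$. In both cases, \eqref{eq:dimY} gives $|\mathbb U|\le p-1$.

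Let $\X=\supp\xi$. This set is admissible, and $p-1\le c(\X)$. Every agent of $\Gamma(\X)\setminus\X$ lies in $\partial\cP$. An agent $i\in\X\setminus\partial\cP$ satisfies $[(\lambda I+\cL(w))\xi]_i=\lambda\xi_i\ne0$, so it lies in $\K$. Hence $\Gamma(\X)\setminus\K\subseteq\mathbb U$, and $Q_\X$ has at most as many rows as columns.

If $Q_\X$ has fewer rows than columns, then $Q_\X(0)$ has a nonzero kernel. If it is square and (O2) fails, its determinant does not depend on $\lambda$. The determinant vanishes at our $\lambda$, so again $Q_\X(0)$ has a nonzero kernel. In either situation there is a solution with $\lambda=0$, and Case One yields (O1). This completes the proof.

\begin{thebibliography}{99}
\bibitem{SH} S.~Sundaram and C.~N. Hadjicostis, ``Distributed function calculation via linear iterative strategies in the presence of malicious agents,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~7, 2011.
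\bibitem{PBB} F.~Pasqualetti, A.~Bicchi, and F.~Bullo, ``Consensus computation in unreliable networks: A system theoretic approach,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~1, 2012.
\bibitem{PDB} F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~11, 2013.
\bibitem{WLS} S.~Weerakkody, X.~Liu, and B.~Sinopoli, ``Robust structural analysis and design of distributed control systems to prevent zero dynamics attacks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.
\bibitem{ST} H.~Sandberg and A.~Teixeira, ``From control system security indices to attack identifiability,'' arXiv:1604.05476, 2016.
\bibitem{MTJS} J.~Milo\v{s}evi\'c, A.~Teixeira, K.~H. Johansson, and H.~Sandberg, ``Actuator security indices based on perfect undetectability: Computation, robustness, and sensor placement,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, 2020.
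\bibitem{TSSJ} A.~Teixeira, I.~Shames, H.~Sandberg, and K.~H. Johansson, ``Revealing stealthy attacks in control systems,'' in \emph{Proc. Allerton Conf.}, 2012.
\bibitem{WS} S.~Weerakkody and B.~Sinopoli, ``A moving target approach for identifying malicious sensors in control systems,'' arXiv:1609.09043, 2016.
\bibitem{GWS} P.~Griffioen, S.~Weerakkody, and B.~Sinopoli, ``A moving target defense for securing cyber-physical systems,'' arXiv:1902.01423, 2019.
\bibitem{MAZ} Y.~Mao, E.~Akyol, and Z.~Zhang, ``Strategic topology switching for security--Part II: Detection \& switching topologies,'' arXiv:1711.11181, 2017.
\bibitem{MAZ2} Y.~Mao, E.~Akyol, and Z.~Zhang, ``Novel defense strategy against zero-dynamics attack in multi-agent systems,'' arXiv:1909.06936, 2019.
\bibitem{MJZAH} Y.~Mao, H.~Jafarnejadsani, P.~Zhao, E.~Akyol, and N.~Hovakimyan, ``Novel stealthy attack and defense strategies for networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, 2020.
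\bibitem{BJ1} M.~Bahrami and H.~Jafarnejadsani, ``Privacy-preserving stealthy attack detection in multi-agent control systems,'' arXiv:2109.14094, 2021.
\bibitem{BJ2} R.~Bahrami and H.~Jafarnejadsani, ``Distributed detection of adversarial attacks for resilient cooperation of multi-robot systems with intermittent communication,'' arXiv:2410.04547, 2024.
\bibitem{Sontag} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\bibitem{SGL} Z.~Sun, S.~S. Ge, and T.~H. Lee, ``Controllability and reachability criteria for switched linear systems,'' \emph{Automatica}, vol.~38, no.~5, 2002.
\bibitem{vdDM} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, no.~2, 1996.
\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
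\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.
\end{thebibliography}
\end{document}
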